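\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{\LARGE \bf Rationality schedules and connectivity in finite-time learning for networked coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a well-connected network, log-linear learning with constant rationality is either inaccurate or exponentially slow. We show that this dilemma disappears when rationality grows gradually. We consider a binary coordination game on a $K$-regular graph, in which one consensus has a payoff margin $\gamma\in(0,1)$ over the other and agents revise at unit rate. We give a nondecreasing rationality schedule, depending only on the deadline $T$, under which the expected fraction of agents playing the wrong action at time $T$ is at most $T^{-\alpha_K(\gamma)+o(1)}$. The bound is uniform over the number of agents, the graph and the initial profile. The exponent is explicit and nondecreasing in $K$. For each fixed $K$, no nondecreasing schedule has a better worst-case exponent. In particular, $N^{1/\alpha_K(\gamma)+o(1)}$ revisions per agent bring all $N$ agents to the optimal equilibrium with high probability. A polynomial bound also holds on irregular graphs when payoffs are summed over neighbors.
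\end{abstract}

\section{Introduction}

Agents that learn to coordinate over a network need some of their mistakes. A population of nearly rational agents that starts at an inferior consensus stays there for a very long time, because no agent wants to be the first to leave. A population of noisy agents leaves quickly, but never settles. The rationality that gives accuracy in the long run is therefore an obstacle in finite time, and the obstacle is most severe when the network is well connected.

In this paper, we ask how accurately a network can coordinate by a given deadline, and how the answer depends on its connectivity. We work with the task allocation game of Zhang and Vasconcelos \cite{ZV}, played under \textit{Log-Linear Learning} (LLL) \cite{Blume,MS12}. They identified a regime in which a higher degree compensates for lower rationality in the stationary distribution, and they left the finite-time analysis open. The sequel \cite{WAV} extends the stationary analysis to irregular graphs.

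The speed of learning at a constant noise level has a long history. Convergence is fast when agents interact locally or in close-knit groups \cite{Ellison,Young}. Montanari and Saberi \cite{MS10} characterized the hitting time in the limit of high rationality and showed that well-connected graphs are slow. Kreindler and Young \cite{KY} and Arieli et al.\ \cite{ABPY} bounded the waiting time independently of the topology. Their bounds require enough noise relative to the payoff gain, and that noise limits the final accuracy. In the language of the Ising model, mixing is fast at high temperature \cite{MosselSly}, and exponentially slow on random regular graphs inside the tree non-uniqueness region \cite{KPPY}.

Letting rationality grow in time is simulated annealing \cite{Hajek}. For a fixed energy landscape, Catoni \cite{Catoni} found the optimal polynomial rate at which the error decays with the deadline. The constants in that theory depend on the landscape, so it gives no guarantee when the population is large compared with the deadline. Guarantees that scale well with the size of the problem are known for particular problems, such as minimum spanning trees \cite{Wegener}.

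Our main contribution is the optimal worst-case rate for the coordination game, with constants that do not depend on the network. Suppose that one consensus has a margin $\gamma\in(0,1)$, as defined in Section II. The agents hold their rationality at $1$ until time $T/2$, and then raise it linearly to $(\log T)^2$ at time $T$. On every $K$-regular graph, of any size, the expected fraction of agents playing the wrong action at time $T$ is then at most $T^{-\alpha_K(\gamma)+o(1)}$, where
\begin{equation}\label{eq:alpha}
\alpha_K(\gamma)\eqdef\frac{\gamma(K+1)}{\max_{0\le j\le K+1}\big\{\frac{j(K+1-j)}{K}-\gamma j\big\}}
\end{equation}
and $j$ is an integer. Thus any prescribed accuracy is reached after a bounded number of revisions per agent, however small the margin. For fixed $K$, no nondecreasing schedule has a better exponent on the clique with $K+1$ agents. The exponent \eqref{eq:alpha} is Catoni's exponent for that clique. What is new is that no $K$-regular network is harder, including expanders with barriers of order $N$. Since $\alpha_K$ is nondecreasing in $K$, connectivity helps in the worst case once rationality is scheduled.

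The proof shows that learning keeps ahead of the stationary distribution of a game with a slightly smaller margin. It uses the cluster representation of Edwards and Sokal \cite{ES}, the even-subgraph coupling of Grimmett and Janson \cite{GJ09}, and the path encoding of Jerrum and Sinclair \cite{JS}. These tools were combined in \cite{GuoJerrum,FGW} to analyze nonlocal samplers. Galanis and \v{S}tefankovi\v{c} \cite{GS} anneal an external field and compare dynamics by monotonicity in order to sample within a phase. Our last step adapts Gross's computation with a time-dependent norm \cite{Gross}.

The paper proceeds as follows. Section II describes the model and shows that constant rationality fails on expanders. Section III bounds the motion of the stationary distribution by cluster moves, and Section IV converts these into individual revisions. Section V proves the upper and lower bounds. Section VI treats irregular graphs, Section VII evaluates the exponent, and Section VIII lists open questions.

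\section{Problem setup}

Let $\mathcal{G}=([N],\mathcal{E})$ be a simple undirected $K$-regular graph, $K\ge2$, with adjacency matrix $\mathbf{A}$ and neighborhoods $\mathcal{N}_i$. We do not require it to be connected. As in \cite{ZV}, agent $i$ picks $a_i\in\{0,1\}$ and receives
\begin{equation}\label{eq:payoff}
U_i(a)=a_i\Big(\frac1K\sum_{j\in\mathcal{N}_i}a_j-q\Big),\qquad q\eqdef\frac{K\theta}{N},
\end{equation}
where $\theta$ is the task difficulty. We assume $0<q<1$, so that both consensus profiles are strict Nash equilibria, and $q\neq1/2$. The \textit{margin} is $\gamma\eqdef|1-2q|\in(0,1)$. Different networks are always compared at the same margin.

The game has the potential
\begin{equation}
\Phi(a)=\frac{1}{2K}a^{\mathsf T}\mathbf{A}a-q\sum_i a_i .
\end{equation}
Its maximizer $a^\star$ is $\mathbf{1}$ if $q<1/2$ and $\mathbf{0}$ if $q>1/2$. Exchanging the names of the actions replaces $q$ by $1-q$ in all payoff differences. We therefore take $q=(1-\gamma)/2$ and $a^\star=\mathbf{1}$. An agent playing $0$ is \textit{wrong}, and $W$ denotes the number of wrong agents.

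\subsection{Learning with a rationality schedule}

Each agent revises at the rings of an independent Poisson clock of rate one. Time thus measures the expected number of revisions per agent. An agent revising at time $t$ picks action $1$ with probability
\begin{equation}\label{eq:LLL}
\varsigma\big(\beta(t)\,U_i(1,a_{-i})\big),\qquad \varsigma(x)\eqdef\frac1{1+e^{-x}} .
\end{equation}
The \textit{schedule} $\beta:[0,T]\to[0,\infty)$ is deterministic and common to all agents. We write $X_t$ for the profile at time $t$ and $L_t$ for the generator.

The probability \eqref{eq:LLL} is nondecreasing in $a_{-i}$ and in $\gamma$. Using the same clocks and the same uniform random variables for two copies of the process gives the following \textit{monotonicity}: raising the initial profile or the margin can only raise $X_t$, coordinate by coordinate. Throughout, increasing and decreasing functions of the profile are meant in the weak sense.

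\subsection{Constant rationality}

The following observation, in the spirit of \cite{Ellison,MS10}, explains why a schedule is needed.

\begin{proposition}\label{prop:constant}
For each $\gamma\in(0,1)$ there is $c>0$ with the following property. Suppose $N\ge2/q$ and the second largest eigenvalue of $\mathbf{A}$ is at most $qK/2$. For every constant $\beta\ge0$, LLL started at $\mathbf{0}$ satisfies
\begin{equation}
\Pr\Big(\min_{t\le T}W(X_t)<cN\Big)\le(1+NT)e^{-cN}.
\end{equation}
\end{proposition}

\begin{proof}
A stationary chain with jump rate at most $N$ visits a set of stationary mass $x$ during $[0,T]$ with probability at most $(1+NT)x$.

Let $\beta\ge16/q^2$ and $k=\lceil qN/2\rceil\le qN$. A profile with $k$ ones has $a^{\mathsf T}\mathbf{A}a\le Kk^2/N+qKk/2$, so $\Phi(a)\le-q^2N/8$. The stationary distribution is proportional to $e^{\beta\Phi}$ and $\Phi(\mathbf{0})=0$. Conditioning the stationary chain to start at $\mathbf{0}$, we see that level $k$ is reached with probability at most $(1+NT)2^Ne^{-2N}$.

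Let $\beta<16/q^2$. Each revision is wrong with probability at least $\rho=\varsigma(-16/q^2)$. Hence $W(X_t)$ dominates the number of wrong agents in a stationary system of independent agents that err with probability $\rho$. That number is below $\rho N/2$ with probability at most $e^{-\rho N/8}$. Take $c=\rho/8$.
\end{proof}

The hypothesis holds for large complete graphs, and with high probability for large random regular graphs of any fixed degree $K\ge16/q^2$ \cite{Friedman}.

\section{A cluster representation}

We identify a profile $a$ with the spins $\sigma=2a-\mathbf{1}$. For $S\subseteq[N]$, let $\sigma^S$ be $\sigma$ with all spins in $S$ set to $+1$, and let $\sigma^v=\sigma^{\{v\}}$. In this section $\mathcal{G}$ is any graph of maximum degree at most $K$, and
\begin{equation}\label{eq:ising}
\mu(\sigma)\propto\exp\Big(J\sum_{xy\in\mathcal{E}}\sigma_x\sigma_y+\sum_vh_v\sigma_v\Big)
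\end{equation}
with $J>0$ and $h_v\ge h>0$. On a $K$-regular graph, the stationary distribution of LLL with rationality $\beta$ and margin $\kappa$ is \eqref{eq:ising} with
\begin{equation}\label{eq:params}
J=\frac{\beta}{4K},\qquad h_v=h=\frac{\beta\kappa}{4}.
\end{equation}

We use the following published facts.

(a) Increasing functions have nonnegative covariance under $\mu$ \cite{FKG}.

(b) Given $\sigma\sim\mu$, open each edge with equal end spins independently with probability $p=1-e^{-2J}$. Call the components of the open graph \textit{clusters}. Given the open edges, the clusters have independent signs, and the odds that $C$ is negative are $\exp(-2\sum_{v\in C}h_v)$ \cite{ES}.

(c) Suppose $JK\le1/4$. If each spin is resampled from its conditional law under $\mu$ at rate one, the law $\nu_t$ at time $t$ satisfies $\KL(\nu_t\|\mu)\le e^{-c_0t}\KL(\nu_0\|\mu)$ for an absolute constant $c_0>0$. This is the modified log-Sobolev inequality of \cite{AJKPV}, applied to the positive semidefinite interaction matrix $J\mathbf{A}+\mathbf{I}/4$, whose norm is at most $1/2$.

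Let $C_v$ be the cluster of $v$. We measure the gain in $f$ from correcting clusters, and from correcting single agents, by
\begin{align}
\cC(f)&\eqdef\sum_v\E\big[f(\sigma^{C_v})-f(\sigma)\big],\\
\cI(f)&\eqdef\sum_{\sigma,v}\min\{\mu(\sigma),\mu(\sigma^v)\}\big[f(\sigma^v)-f(\sigma)\big].
\end{align}

\subsection{Sensitivity of the stationary distribution}

\begin{lemma}\label{lem:sens}
Let $\eta=\tanh h$. For every increasing $f$,
\begin{equation}
\sum_v\Cov_\mu(\sigma_v,f)\le\Big(2+20JK\,\frac{1-\eta^2}{\eta^{10}}\Big)\cC(f).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: an auxiliary vertex.} Add a vertex $o$ with spin $+1$, joined to each $v$ by an edge of coupling $J_{vo}=h_v$. Ordinary edges have $J_e=J$. Let $\omega$ be the set of open edges when the construction in (b) is applied to this graph, with probabilities $1-e^{-2J_e}$. Its law is proportional to
\begin{equation}\label{eq:FK}
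2^{k(\omega)}\prod_{e\in\omega}(e^{2J_e}-1),
\end{equation}
where $k(\omega)$ counts components. Given $\omega$, the component of $o$ is positive and the others have independent fair signs. Put $z_e=\tanh J_e$, $z=\tanh J$ and $\eta_v=z_{vo}\ge\eta$. By \eqref{eq:FK}, given all other edges, $e$ is open with probability between $z_e$ and $2z_e$.

Let $\Gamma(\omega)=\E[f\mid\omega]$. For an ordinary edge $e=xy$, let $\tau_e$ be the triangle $\{xy,xo,yo\}$. Define
\begin{align*}
d_v(\omega)&=\Gamma(\omega\cup\{vo\})-\Gamma(\omega),\\
d_e(\omega)&=\Gamma(\omega\cup\tau_e)-\Gamma(\omega).
\end{align*}
These are the expected gains from making positive the component of $v$, and the components of $x$ and $y$. They are nonnegative, and $\sum_v\E d_v=\cC(f)$. Since $d_e(\omega)=d_x(\omega)+d_y(\omega\cup\{xo\})$,
\begin{equation}\label{eq:de1}
\E d_e\le\eta^{-1}(\E d_x+\E d_y).
\end{equation}
Opening $e$ conditions the signs on $\sigma_x=\sigma_y$, an event of probability at least $1/2$. Hence $d_e(\omega\cup\{e\})\le2d_e(\omega)$, and
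\begin{equation}\label{eq:de2}
\E[\ind\{e\in\omega\}d_e]\le2z\,\E\, d_e(\omega\cup\{e\})\le4z\,\E d_e .
\end{equation}

\textit{Step 2: even subgraphs.} Let $F$ be a random edge set of the enlarged graph with all degrees even, drawn with weight $w(F)=\prod_{e\in F}z_e$. Let $B$ contain each edge $e$ independently with probability $z_e$. Then $F\cup B$ has the law of $\omega$ \cite{GJ09}. Indeed, $\omega$ has $2^{|\omega|+k(\omega)-N-1}$ even subsets, each contributing $\prod_{e\in\omega}z_e\prod_{e\notin\omega}(1-z_e)$, and $2z_e/(1-z_e)=e^{2J_e}-1$.

Put $\varphi(F)=\E_B\Gamma(F\cup B)$, so that $\E_\mu f=\E\varphi(F)$. Differentiating both sides in $h_v$ gives
\begin{equation}\label{eq:deriv}
\Cov_\mu(\sigma_v,f)=(1+\eta_v)\E d_v+\frac{1-\eta_v^2}{\eta_v}\,c_v,
\end{equation}
where $c_v=\Cov(\ind\{vo\in F\},\varphi(F))$. The first term comes from the law of $B$ and the second from the law of $F$.

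\textit{Step 3: switching along a trail.} Let $F'$ be an independent copy of $F$ and $Q=F\sd F'$. At each ordinary vertex, pair the incident edges of $Q$ by a fixed rule depending only on $Q$. If $vo\in Q$, follow the pairing from $ov$ until the first return to $o$. This gives a trail $P_v$ with ordinary edges $e_1,\dots,e_n$, and $P_v=\tau_{e_1}\sd\cdots\sd\tau_{e_n}$. Toggling $P_v$ in both $F$ and $F'$ is a weight-preserving involution of $\{vo\in Q\}$. Therefore
\begin{equation}\label{eq:cv}
c_v=\E\big[\ind\{vo\in F\setminus F'\}\big(\varphi(F)-\varphi(F\sd P_v)\big)\big].
\end{equation}

Let $(F_j,F'_j)$ be obtained by toggling the first $j$ triangles in both sets. At most one edge outside $Q$ changes, namely the edge from $o$ to the current end of the trail. Hence $w(F)w(F')\le\eta^{-2}w(F_j)w(F_j')$. Moreover, $(F_{j-1},F'_{j-1})$ and the directed edge $e_j$ determine $(F,F',v,j)$: compute $Q$ and follow the pairing backwards. Put $R_e(F)=|\varphi(F)-\varphi(F\sd\tau_e)|$. Telescoping \eqref{eq:cv} along the trail yields
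\begin{equation}\label{eq:JS}
\sum_v|c_v|\le2\eta^{-2}\sum_{e\in\mathcal{E}}\E\big[\ind\{e\in Q\}R_e(F)\big].
\end{equation}

\textit{Step 4: one triangle.} If $e\in F$, then
\begin{equation}\label{eq:toggle}
z\eta^{2}\le w(F)/w(F\sd\tau_e)\le z\eta^{-2}.
\end{equation}
In particular $\Pr(e\in F')\le z\eta^{-2}$. Since $R_e$ is invariant under toggling $\tau_e$, we also get $z\,\E[\ind\{e\notin F\}R_e]\le\eta^{-2}\E[\ind\{e\in F\}R_e]$. Thus
\begin{equation}\label{eq:QtoF}
\E[\ind\{e\in Q\}R_e]\le2\eta^{-4}\,\E[\ind\{e\in F\}R_e].
\end{equation}
Let $\delta_e(F)=\E_Bd_e(F\cup B)\ge0$. The sum $\varphi+\delta_e$ is invariant under toggling $\tau_e$, so $R_e(F)\le\delta_e(F)+\delta_e(F\sd\tau_e)$. We use \eqref{eq:de2} for the first term and \eqref{eq:toggle} for the second:
\begin{equation}\label{eq:Rbound}
\E[\ind\{e\in F\}R_e]\le(4z+z\eta^{-2})\E d_e\le5z\eta^{-2}\E d_e .
\end{equation}
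Equations \eqref{eq:de1}, \eqref{eq:JS}, \eqref{eq:QtoF} and \eqref{eq:Rbound} give $\sum_v|c_v|\le20zK\eta^{-9}\cC(f)$. Substitute this into \eqref{eq:deriv} and use $z\le J$.
\end{proof}

\subsection{The drift produced by a larger margin}

\begin{lemma}\label{lem:drift}
Let $L$ be the generator of a process in which each agent $v$ revises at rate one and picks $+1$ with probability $\varsigma(y_v)$, where $y_v$ depends only on the other spins. Suppose that $y_v$ always exceeds the conditional log-odds of $\sigma_v=+1$ under $\mu$ by at least $\xi\in(0,1]$. Then $\E_\mu Lf\ge\frac{\xi}{4}\cI(f)$ for every increasing $f$.
\end{lemma}

\begin{proof}
Let $\sigma_v=-1$ and $e^x=\mu(\sigma^v)/\mu(\sigma)$. The coefficient of $f(\sigma^v)-f(\sigma)$ in $\E_\mu Lf$ is
\[
\mu(\sigma)\varsigma(y_v)-\mu(\sigma^v)\varsigma(-y_v)=\mu(\sigma)\varsigma(y_v)(1-e^{x-y_v}).
\]
Here $1-e^{x-y_v}\ge\xi/2$, and $\mu(\sigma)\varsigma(y_v)\ge\mu(\sigma)\varsigma(x)\ge\frac12\min\{\mu(\sigma),\mu(\sigma^v)\}$.
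\end{proof}

\section{Correcting a cluster one agent at a time}

\subsection{The worst ratio of barrier to gain}

\begin{definition}
The \textit{barrier ratio} of degree $K$ at margin $\gamma$ is $D_K(\gamma)\eqdef1/\alpha_K(\gamma)$. That is,
\begin{equation}\label{eq:D}
D_K(\gamma)=\max_{0\le j\le K+1}\Big\{\frac{j(K+1-j)}{\gamma K(K+1)}-\frac{j}{K+1}\Big\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:D}
For $\gamma\in(0,1)$, the sequence $D_K(\gamma)$ is at most $1/\gamma$, is nonincreasing in $K$, and converges to
\[
D_\infty(\gamma)=\max_{s\in[0,1]}\Big\{\frac{s(1-s)}{\gamma}-s\Big\}=\frac{(1-\gamma)^2}{4\gamma}.
\]
If $0<\kappa\le\gamma$, then $D_K(\kappa)\le D_K(\gamma)+1/\kappa-1/\gamma$.
\end{lemma}

\begin{proof}
The expression maximized in \eqref{eq:D} equals $\gamma^{-1}\Pr(1\in S,2\notin S)-\Pr(1\in S)$, where $S$ is a uniform $j$-subset of $[K+1]$. Given its size, $S\cap[K]$ is a uniform subset of $[K]$. The expression is therefore an average of the corresponding expressions for degree $K-1$, which proves monotonicity. The other claims can be read from \eqref{eq:D}.
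\end{proof}

Write $e(S,S')$ for the number of edges between disjoint sets. Given an ordering of a set $C$, let $S_j$ be its first $j$ vertices.

\begin{lemma}\label{lem:order}
Let $\kappa\in(0,1)$. Every nonempty vertex set $C$ in a $K$-regular graph has an ordering such that, for all $j$,
\begin{equation}\label{eq:order}
\frac1K\,e(S_j,C\setminus S_j)-\kappa j\le\kappa|C|\,D_K(\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Let $m=|C|$ and $c(S)=e(S,C\setminus S)/K$. If $m\le K+1$, any ordering works. Indeed, the left side of \eqref{eq:order} divided by $m$ is at most $\frac jK(1-\frac{j+\kappa K}{m})$, and this can only grow when $m$ is replaced by $K+1$.

Let $m>K+1$. We build $S_m=C,S_{m-1},\dots,S_1$ so that $c(S_j)\le j(m-j)/(m-1)$. For $v\in S_j$,
\[
c(S_j\setminus\{v\})\le c(S_j)+1-\tfrac2K\,e(\{v\},C\setminus S_j).
\]
For $j\ge2$, the average of the right side over $v\in S_j$ is
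\[
1+\Big(1-\frac2j\Big)c(S_j)\le\frac{(j-1)(m-j+1)}{m-1},
\]
so a suitable vertex can be removed. The left side of \eqref{eq:order} is then at most $\kappa mD_{m-1}(\kappa)\le\kappa mD_K(\kappa)$.
\end{proof}

\subsection{Routing the small clusters}

For $\sigma$ negative on $C$, let $P(\sigma,C)$ be the probability that the spins equal $\sigma$ and that $C$ is a cluster. Then
\begin{equation}\label{eq:Csum}
\cC(f)=\sum_{\sigma,C}|C|\,P(\sigma,C)\big[f(\sigma^C)-f(\sigma)\big].
\end{equation}
Given a cutoff $\ell$, call $C$ \textit{small} if $2\sum_{v\in C}h_v\le\ell$, and \textit{large} otherwise. Split \eqref{eq:Csum} accordingly as $\cC=\cC_{\rm s}+\cC_{\rm l}$.

Let $\pi(C)$ be the probability that $C$ is connected when the edges inside it are opened independently with probability $p$. Let $O^+$ and $O^-$ be the positive and negative vertices outside $C$. Then $P(\sigma,C)=\mu(\sigma)\pi(C)e^{-2Je(C,O^-)}$. Comparing the edges with unequal end spins in $\sigma$ and in $\sigma^S$, we obtain, for every $S\subseteq C$,
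\begin{equation}\label{eq:ratio}
\frac{P(\sigma,C)}{\mu(\sigma^S)}=\pi(C)\exp\Big(2JY(S)-2\sum_{v\in S}h_v\Big),
\end{equation}
where
\[
Y(S)\eqdef e(S,C\setminus S)-e(S,O^+)-e(C\setminus S,O^-).
\]
This identity holds for every measure of the form \eqref{eq:ising}.

Many different clusters may be corrected through the same revision. At moderate rationality, simply counting them would spoil the exponent. The second case of the next proof avoids this loss by using a random order.

\begin{lemma}\label{lem:route}
For each $\gamma\in(0,1)$ there is $\ell_0\ge2/\gamma$ with the following property. Let $\ell\ge\ell_0$, $\kappa=\gamma-1/\ell$ and $\beta\ge1$. Let $\mu$ be given by \eqref{eq:params} on a $K$-regular graph. For every increasing $f$,
\begin{equation}\label{eq:route}
\cC_{\rm s}(f)\le\exp\big(D_K(\gamma)\ell+\ell^{4/5}\big)\,\cI(f).
\end{equation}
\end{lemma}

\begin{proof}
Implicit constants depend only on $\gamma$. A small cluster has size $m\le2\ell/(\beta\kappa)$, so we may assume $\beta\le2\ell/\kappa$. Put $D=D_K(\kappa)$. By Lemma \ref{lem:D}, $D\ell\le D_K(\gamma)\ell+O(1)$.

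For each pair $(\sigma,C)$ with $C$ small, we choose an ordering of $C$, possibly at random. We send the mass $|C|P(\sigma,C)$ along the path $\sigma^{S_0},\dots,\sigma^{S_m}$ and telescope \eqref{eq:Csum}. Fix a transition that corrects agent $v$, and let $\zeta$ be either of its two end profiles. It suffices to bound the expected mass through this transition, divided by $\mu(\zeta)$, by the constant in \eqref{eq:route}. Call this ratio the \textit{congestion}. Every contributing cluster contains $v$. Moreover, $\zeta$ and $C$ determine both $\sigma$ and the set $S\subseteq C$ with $\zeta=\sigma^S$.

\textit{Case 1: $\beta\ge\sqrt\ell$.} Use the ordering of Lemma \ref{lem:order}. The exponent in \eqref{eq:ratio} is at most $\frac\beta2\kappa mD\le D\ell$. At most $(4K)^{m-1}$ subtrees with $m$ vertices contain $v$, and $p\le\beta/(2K)$. Hence
\[
\sum_{C\ni v,\ |C|=m}\pi(C)\le(2\beta)^{m-1}.
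\]
Since $m=O(\sqrt\ell)$ and $\beta=O(\ell)$, the congestion is at most $\exp(D\ell+O(\sqrt\ell\log\ell))$.

\textit{Case 2: $\beta<\sqrt\ell$.} Put $y_m=\sqrt{2m\log(m+1)}$. Call $S\subseteq C$ \textit{typical} if, with $s=|S|/m$,
\begin{multline}\label{eq:typical}
Y(S)\le s(1-s)Km+Ky_m\\
-s\,e(C,O^+)-(1-s)\,e(C,O^-).
\end{multline}
Fix $j$ and $s=j/m$, and include each vertex of $C$ in a random set independently with probability $s$. The mean of $Y$ is at most the right side of \eqref{eq:typical} without the term $Ky_m$. One vertex changes $Y$ by at most $K$. By the bounded differences inequality \cite{McDiarmid}, \eqref{eq:typical} fails for this value of $s$ with probability at most $e^{-2y_m^2/m}=(m+1)^{-4}$. The most likely size of the random set is $j$, so
\begin{equation}\label{eq:mode}
\binom mj s^j(1-s)^{m-j}\ge\frac1{m+1}.
\end{equation}
A uniform $j$-subset is thus atypical with probability at most $(m+1)^{-3}$. Consequently, in at least half of the orderings of $C$, every $S_j$ is typical. Choose one of these orderings uniformly. By \eqref{eq:mode}, it passes through a given $j$-set with probability at most $2(m+1)s^j(1-s)^{m-j}$.

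Now fix $m$ and $j$, and consider the clusters of size $m$ in which $\zeta$ has $j$ positive spins. Set $\rho_x=s$ if $\zeta_x=+1$, and $\rho_x=1-s$ otherwise. Then $s^j(1-s)^{m-j}=\prod_{x\in C}\rho_x$. Also,
\[
2Js(1-s)Km-2hj\le\tfrac\beta2\kappa mD_\infty(\kappa)\le D\ell .
\]
Write $e_x=e(\{x\},C)$ for $x\notin C$. By \eqref{eq:ratio} and \eqref{eq:typical}, these clusters contribute at most $2m(m+1)e^{D\ell+\beta y_m/2}\,\Sigma$ to the congestion, where
\begin{align*}
\Sigma&=\sum_{C\ni v}\pi(C)\prod_{x\in C}\rho_x\prod_{x\notin C}e^{-2J\rho_xe_x}\\
&\le\sum_{C\ni v}\pi(C)\prod_{x\in C}\rho_x\prod_{x\notin C}\big(1-\rho_x+\rho_xe^{-2Je_x}\big)
\end{align*}
by convexity. Retain each vertex $x$ with probability $\rho_x$ and each edge with probability $p$, independently. The last summand is the probability that $v$ is retained and that its component is $C$. Hence $\Sigma\le1$.

Finally, $\beta^2m=O(\ell^{3/2})$, so $\beta y_m=O(\ell^{3/4}\sqrt{\log\ell})$. There are $O(\ell^2)$ pairs $(m,j)$. The congestion is therefore at most $\exp(D\ell+O(\ell^{3/4}\sqrt{\log\ell}))$. In both cases, \eqref{eq:route} follows for $\ell_0$ large enough.
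\end{proof}

\section{Trade-off between time and connectivity}

\subsection{One schedule for all regular networks}

\begin{theorem}\label{thm:main}
For each $\gamma\in(0,1)$ there are constants $T_0$ and $C_0$ with the following property. Let $T\ge T_0$. Let $\beta(t)=1$ on $[0,T/2]$, and let $\beta$ increase linearly to $(\log T)^2$ on $[T/2,T]$. For every $K\ge2$, every $K$-regular graph and every initial profile, LLL with margin $\gamma$ satisfies
\begin{equation}\label{eq:main}
\frac{\E W(X_T)}{N}\le T^{-\alpha_K(\gamma)}\exp\big(C_0(\log T)^{5/6}\big).
\end{equation}
\end{theorem}

\begin{proof}
Set
\[
\ell=\alpha_K(\gamma)\big(\log T-(\log T)^{5/6}\big),\qquad\kappa=\gamma-1/\ell .
\]
By Lemma \ref{lem:D}, $\ell$ is of order $\log T$ uniformly in $K$. We take $T_0$ large enough that $\ell\ge\ell_0$, so $\kappa\ge\gamma/2$. Let $\mu_t$ be given by \eqref{eq:params} with $\beta=\beta(t)$. In Steps 1--3 we have $t\in[T/2,T]$, and expectations without a stated process refer to $\mu_t$ and its clusters.

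\textit{Step 1: learning keeps ahead of $\mu_t$.} Let $f$ be a fixed increasing function. The derivative of $\E f$ in $\beta$ is the covariance of $f$ with
\[
Z=\frac1{4K}\sum_{xy\in\mathcal{E}}\sigma_x\sigma_y+\frac\kappa4\sum_v\sigma_v .
\]
The function $\frac12\sum_v\sigma_v-Z$ is increasing. Fact (a) and Lemma \ref{lem:sens} therefore give
\begin{equation}\label{eq:A}
\frac{d}{dt}\E f\le\dot\beta\,M\,\cC(f),
\end{equation}
where $M$ depends only on $\gamma$. Here we used that $\beta(1-\eta^2)\eta^{-10}$, with $\eta=\tanh(\beta\kappa/4)$, is bounded over $\beta\ge1$ and $\kappa\ge\gamma/2$.

The log-odds used by the agents exceed those of $\mu_t$ by $\beta(\gamma-\kappa)/2\ge1/(2\ell)$. By Lemma \ref{lem:drift}, $\E L_tf\ge\cI(f)/(8\ell)$. Since $\dot\beta\le2(\log T)^2/T$, the choice of $\ell$ gives, for $T_0$ large,
\[
\dot\beta M\exp\big(D_K(\gamma)\ell+\ell^{4/5}\big)\le\frac1{8\ell}.
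\]
Lemma \ref{lem:route} now turns \eqref{eq:A} into
\begin{equation}\label{eq:sub}
\frac{d}{dt}\E f\le\E L_tf+\dot\beta M\,\cC_{\rm l}(f).
\end{equation}
Let $W_{\rm l}$ be the number of agents in large negative clusters. For a fixed decreasing $g\ge0$, we apply \eqref{eq:sub} to $-g$ and drop the terms $g(\sigma^C)$ in \eqref{eq:Csum}. This gives
\begin{equation}\label{eq:subg}
\frac{d}{dt}\E g\ge\E L_tg-\dot\beta M\,\E[W_{\rm l}\,g].
\end{equation}

\textit{Step 2: large clusters are rare.} Let $\lambda=2h/\sqrt\ell$ and $\varepsilon=e^{-\ell+\sqrt\ell}$. By fact (b), the expectation of $e^{\lambda W_{\rm l}}$ given the open edges is at most
\[
\prod_{C\text{ large}}\big(1+e^{-(2h-\lambda)|C|}\big)\le e^{N\varepsilon}.
\]
For $g>0$, write $\Ent g=\E[g\log g]-\E g\log\E g$. The entropy inequality $\E[gV]\le\Ent g+\E g\,\log\E e^V$ yields
\begin{equation}\label{eq:ent}
\lambda\,\E[W_{\rm l}\,g]\le\Ent g+N\varepsilon\,\E g .
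\end{equation}

\textit{Step 3: the effect of large clusters stays small.} Define $r(t)\ge1$ by $r(T/2)=1$ and $\dot r/r=\dot\beta M/\lambda$. Since $\lambda=\beta\kappa/(2\sqrt\ell)$,
\begin{equation}\label{eq:rT}
\log r(T)=\frac{2M\sqrt\ell}{\kappa}\log\beta(T)=O(\sqrt\ell\log\ell).
\end{equation}
For the learning process, put
\[
u_t(\sigma)=\E\big[e^{W(X_T)/r(T)}\mid X_t=\sigma\big].
\]
This function is positive, satisfies $\partial_tu_t=-L_tu_t$, and is decreasing in $\sigma$ by monotonicity. Let $g=u_t^{r(t)}$ and $\Lambda(t)=r(t)^{-1}\log\E g$. Convexity gives $L_tg\ge r\,u_t^{r-1}L_tu_t$. We now differentiate both the measure and the function, and use \eqref{eq:subg} for the former:
\[
\frac d{dt}\E g\ge\frac{\dot r}{r}\E[g\log g]-\dot\beta M\,\E[W_{\rm l}\,g].
\]
By the definition of $r$ and \eqref{eq:ent},
\[
\dot\Lambda\ge\frac{\dot r}{r^2}\cdot\frac{\Ent g-\lambda\E[W_{\rm l}\,g]}{\E g}\ge-\frac{\dot r}{r^2}N\varepsilon .
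\]
Hence $\Lambda(T/2)\le\Lambda(T)+N\varepsilon$. At time $T$ we have $g=e^W$ and $2h\ge\ell+1$, for $T_0$ large. The computation of Step 2, applied to all clusters, gives $\Lambda(T)\le Ne^{-(2h-1)}\le N\varepsilon$. Thus
\begin{equation}\label{eq:Lambda}
\log\E_{\mu_{T/2}}u_{T/2}\le2N\varepsilon .
\end{equation}

\textit{Step 4: the first half of the schedule.} Let $\nu$ be the law at time $T/2$ of LLL with margin $\kappa$, from the given initial profile. At $\beta=1$ we have $JK=1/4$, and every profile has probability at least $e^{-2N}$ under $\mu_{T/2}$. Fact (c) gives $\KL(\nu\|\mu_{T/2})\le2Ne^{-c_0T/2}\le N\varepsilon$. By Jensen's inequality, monotonicity in the margin, and the entropy inequality,
\begin{align*}
\frac{\E W(X_T)}{r(T)}&\le\E\log u_{T/2}(X_{T/2})\le\E_\nu\log u_{T/2}\\
&\le\KL(\nu\|\mu_{T/2})+\log\E_{\mu_{T/2}}u_{T/2}.
\end{align*}
By \eqref{eq:Lambda}, $\E W(X_T)\le3N\varepsilon\,r(T)$. Equation \eqref{eq:rT} and the choice of $\ell$ now give \eqref{eq:main}.
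\end{proof}

\begin{remark}
The agents need a common clock and the deadline. They do not need to know $N$, the rest of the graph, or which consensus is optimal. The schedule is also the same for all degrees and margins.
\end{remark}

\subsection{Optimality of the exponent}

The next bound is of the kind proved by Catoni \cite{Catoni} in discrete time. We give a direct proof for our process.

\begin{theorem}\label{thm:lower}
For each $K\ge2$ and $\gamma\in(0,1)$ there is $c>0$ with the following property. On the clique with $K+1$ agents, for every $T\ge1$ and every nondecreasing schedule, LLL started at $\mathbf{0}$ satisfies
\begin{equation}
\Pr(X_T\ne a^\star)\ge c\,T^{-\alpha_K(\gamma)}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $T$ is large, since nobody revises with probability $e^{-(K+1)T}$. By monotonicity, it suffices to prove the bound for a uniformly random initial profile.

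When $j$ agents play $1$, the value of $-\Phi$ is
\[
H(j)=\frac12\Big(\frac{j(K+1-j)}{K}-\gamma j\Big).
\]
Since $H(j+1)-H(j)=q-j/K$, this function increases strictly up to its maximum at $j^\star=\lceil qK\rceil$. Put $G=-H(K+1)=\gamma(K+1)/2$, so that $G/H(j^\star)=\alpha_K(\gamma)$. Let $\rho=1/(4K+4)$, and define $b$ by $\rho^{j^\star}e^{bH(j^\star)}=2(1+T)$. Choose $t_0\in[0,T]$ with $\beta<b$ on $[0,t_0)$ and $\beta\ge b$ on $(t_0,T]$.

For all $t$ and $a$ we have
\[
\Pr(X_t=a)\ge2^{-(K+1)}e^{-\beta(t)(\Phi(a^\star)-\Phi(a))}.
\]
Indeed, this holds at time zero. The right side is an invariant measure while $\beta$ is constant, and it can only decrease when $\beta$ jumps up. This proves the claim for step schedules, and the general case follows by approximation from below. Hence $\Pr(X_{t_0}=\mathbf{0})\ge2^{-(K+1)}e^{-bG}$, which is at least a constant times $T^{-\alpha_K(\gamma)}$.

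Now start from $\mathbf{0}$ at time $t_0$ and follow the number $j$ of agents playing $1$. Let $V(j)=\rho^je^{bH(j)}$. For $T$ large, $V(j-1)\le V(j)/2$ when $1\le j\le j^\star$. For $j<j^\star$, upward jumps have rate at most $(K+1)e^{-b(H(j+1)-H(j))}$, so they add at most $V(j)/4$ to the drift of $V$. For $1\le j<j^\star$, downward jumps have rate at least $1/2$, so they subtract at least $V(j)/4$. The drift is thus at most $V(0)/4=1/4$ until $j^\star$ is reached. By optional stopping, $j^\star$ is reached by time $T$ with probability at most $(1+T/4)/V(j^\star)\le1/2$. Otherwise $X_T\neq a^\star$.
\end{proof}

Let $\epsilon_K(T)$ be the infimum, over nondecreasing schedules, of the supremum of $\E W(X_T)/N$ over all $K$-regular graphs and initial profiles.

\begin{corollary}\label{cor:main}
Fix $\gamma\in(0,1)$.

(i) For fixed $K$, $\epsilon_K(T)=T^{-\alpha_K(\gamma)+o(1)}$ as $T\to\infty$. The same holds if only connected graphs are allowed. The exponent is nondecreasing in $K$ and tends to $4\gamma/(1-\gamma)^2$.

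(ii) With a deadline $T=N^{D_K(\gamma)+o(1)}$, the schedule of Theorem \ref{thm:main} gives $\Pr(X_T=a^\star)\to1$ as $N\to\infty$, uniformly over degrees, regular graphs and initial profiles.

(iii) Fix $K$ and let $N$ be a large multiple of $K+1$. On a disjoint union of $(K+1)$-cliques started at $\mathbf{0}$, every nondecreasing schedule with $\Pr(X_T=a^\star)\ge1/2$ has $T\ge c'N^{D_K(\gamma)}$, where $c'>0$ depends on $K$ and $\gamma$.
\end{corollary}

\begin{proof}
Part (i) combines Theorems \ref{thm:main} and \ref{thm:lower} with Lemma \ref{lem:D}. For (ii), use $\Pr(X_T\neq a^\star)\le\E W(X_T)$ and take $T=N^{D_K(\gamma)}\exp(C_1(\log N)^{5/6})$, with $C_1$ large in terms of $\gamma$. For (iii), a deadline $T<1$ leaves some agent without a revision with high probability. For $T\ge1$, independence of the cliques gives $\Pr(X_T=a^\star)\le\exp(-cNT^{-\alpha_K(\gamma)}/(K+1))$.
\end{proof}

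\begin{remark}
If the schedule in (ii) is repeated, the expected first hitting time of $a^\star$ is at most $N^{D_K(\gamma)+o(1)}$. On the graphs of Proposition \ref{prop:constant}, the same quantity is exponential in $N$ for every constant rationality, even one tuned to the graph.
\end{remark}

\section{Irregular networks}

On an irregular graph, averaging over neighbors need not give an exact potential game. We use the standard version in which payoffs are summed over neighbors \cite{WAV,MS10}:
\begin{equation}\label{eq:sum}
U_i(a)=a_i\sum_{j\in\mathcal{N}_i}(a_j-q),\qquad q=\frac{1-\gamma}{2}.
\end{equation}
We make no attempt to optimize the exponent in this setting.

\begin{theorem}\label{thm:irr}
Fix $\gamma\in(0,1)$, let $N$ be large in terms of $\gamma$, and let $T\ge N^{55/\gamma}$. Let $\beta=1/N$ on $[0,T/2]$, and let $\beta$ increase linearly to $N$ on $[T/2,T]$. On every graph with $N$ vertices, none isolated, and from every initial profile, LLL for \eqref{eq:sum} satisfies $\Pr(X_T=\mathbf{1})\ge1-1/N$.
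\end{theorem}

\begin{proof}
Put $\kappa=\gamma/2$ and $\ell=18\log N$. Let $\mu_t$ be \eqref{eq:ising} with $J=\beta/4$ and $h_v=\beta\kappa|\mathcal{N}_v|/4$. Let $f$ be increasing with values in $[0,1]$. As in \eqref{eq:A}, fact (a) and Lemma \ref{lem:sens}, now with $\eta\ge\gamma/(16N)$ and $JK\le N^2/4$, give
\[
\frac d{dt}\E f\le\dot\beta N\sum_v\Cov(\sigma_v,f)\le\dot\beta N^{14}\cC(f).
\]
Lemma \ref{lem:drift}, with $\xi=\gamma/(4N)$, gives $\E L_tf\ge N^{-2}\cI(f)$. Fact (b) gives $\cC_{\rm l}(f)\le Ne^{-\ell}=N^{-17}$.

Route each small cluster in an arbitrary order. It satisfies $2J\sum_{v\in C}|\mathcal{N}_v|\le\ell/\kappa$, so the ratio \eqref{eq:ratio} is at most
\[
e^{\ell/\kappa}\,\pi(C)\,e^{-2Je(C,[N]\setminus C)}.
\]
The last two factors give the probability that $C$ is a component in bond percolation with parameter $p$. Their sum over $C\ni v$ is one. Hence $\cC_{\rm s}(f)\le N^{1+36/\gamma}\cI(f)$. Since $\dot\beta\le2N/T$, we obtain
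\[
\frac d{dt}\E f\le\E L_tf+\dot\beta N^{-3}.
\]
Apply this to $f_t(\sigma)=\Pr(X_T=\mathbf{1}\mid X_t=\sigma)$, which is increasing and satisfies $\partial_tf_t=-L_tf_t$. Integration gives
\[
\E_{\mu_{T/2}}f_{T/2}\ge\mu_T(\mathbf{1})-N^{-2}\ge1-Ne^{-N\kappa/2}-N^{-2}.
\]
During the first half of the schedule, fact (c) applies to the process with margin $\kappa$. By Pinsker's inequality, its law at time $T/2$ is within $N^{-2}$ of $\mu_{T/2}$ in total variation. Monotonicity in the margin completes the proof.
\end{proof}

\section{Numerical results}

Table \ref{tab:alpha} evaluates \eqref{eq:alpha} for two margins. For $\gamma=0.5$, the worst-case number of revisions per agent needed for full coordination is $N^{1/3+o(1)}$ at degree $2$ and $N^{1/5+o(1)}$ at degree $4$. These are asymptotic exponents. The constants in Theorem \ref{thm:main} are large, so the table is not a prediction for short deadlines.

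\begin{table}[h]
\centering
\caption{The optimal worst-case exponent $\alpha_K(\gamma)$.}
\label{tab:alpha}
\begin{tabular}{c|ccccc}
 & $K=2$ & $K=3$ & $K=4$ & $K=10$ & $K\to\infty$\\ \hline
$\gamma=0.2$ & $0.75$ & $0.86$ & $0.91$ & $1.10$ & $1.25$\\
$\gamma=0.5$ & $3$ & $4$ & $5$ & $6.11$ & $8$
\end{tabular}
\end{table}

\section{Conclusions and future work}

We studied LLL with a deadline in a coordination game with a fixed nonzero margin. On regular networks, a linear increase in rationality reaches any prescribed accuracy in a time independent of the network, and reaches the optimal equilibrium in polynomial time. For each degree, the resulting error exponent is the best possible in the worst case among nondecreasing schedules. It is determined by the clique, and it does not decrease when the degree grows.

Several questions remain. Our lower bound does not cover schedules that sometimes decrease. The lower bound for full coordination uses disconnected graphs of fixed degree, and the true exponent may be smaller for connected graphs or for degrees growing with $N$. We have not determined the optimal exponent in Theorem \ref{thm:irr}. Finally, irregular networks with averaged payoffs need not have a Gibbs stationary distribution, and appear to require a different argument.

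\begin{thebibliography}{99}

\bibitem{ZV} Y. Zhang and M. M. Vasconcelos, ``Rationality and connectivity in stochastic learning for networked coordination games,'' arXiv:2309.16931, 2023.

\bibitem{Blume} L. E. Blume, ``The statistical mechanics of strategic interaction,'' \emph{Games Econ. Behav.}, vol. 5, 1993.

\bibitem{MS12} J. R. Marden and J. S. Shamma, ``Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation,'' \emph{Games Econ. Behav.}, vol. 75, 2012.

\bibitem{WAV} Z. Wang, E. Akyol, and M. M. Vasconcelos, ``Learning to coordinate over networks with bounded rationality,'' arXiv:2604.07751, 2026.

\bibitem{Ellison} G. Ellison, ``Learning, local interaction, and coordination,'' \emph{Econometrica}, vol. 61, 1993.

\bibitem{Young} H. P. Young, ``The dynamics of social innovation,'' \emph{Proc. Natl. Acad. Sci.}, vol. 108, suppl. 4, 2011.

\bibitem{MS10} A. Montanari and A. Saberi, ``The spread of innovations in social networks,'' \emph{Proc. Natl. Acad. Sci.}, vol. 107, 2010.

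\bibitem{KY} G. E. Kreindler and H. P. Young, ``Rapid innovation diffusion in social networks,'' \emph{Proc. Natl. Acad. Sci.}, vol. 111, suppl. 3, 2014.

\bibitem{ABPY} I. Arieli, Y. Babichenko, R. Peretz, and H. P. Young, ``The speed of innovation diffusion in social networks,'' \emph{Econometrica}, vol. 88, 2020.

\bibitem{MosselSly} E. Mossel and A. Sly, ``Exact thresholds for Ising--Gibbs samplers on general graphs,'' \emph{Ann. Probab.}, vol. 41, 2013.

\bibitem{KPPY} A. Kuchukova, M. Pappik, W. Perkins, and C. Yap, ``Fast and slow mixing of the Kawasaki dynamics on bounded-degree graphs,'' arXiv:2405.06209, 2024.

\bibitem{Hajek} B. Hajek, ``Cooling schedules for optimal annealing,'' \emph{Math. Oper. Res.}, vol. 13, 1988.

\bibitem{Catoni} O. Catoni, ``Rough large deviation estimates for simulated annealing: Application to exponential schedules,'' \emph{Ann. Probab.}, vol. 20, 1992.

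\bibitem{Wegener} I. Wegener, ``Simulated annealing beats Metropolis in combinatorial optimization,'' in \emph{Proc. ICALP}, 2005.

\bibitem{ES} R. G. Edwards and A. D. Sokal, ``Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm,'' \emph{Phys. Rev. D}, vol. 38, 1988.

\bibitem{GJ09} G. Grimmett and S. Janson, ``Random even graphs,'' \emph{Electron. J. Combin.}, vol. 16, 2009.

\bibitem{JS} M. Jerrum and A. Sinclair, ``Polynomial-time approximation algorithms for the Ising model,'' \emph{SIAM J. Comput.}, vol. 22, 1993.

\bibitem{GuoJerrum} H. Guo and M. Jerrum, ``Random cluster dynamics for the Ising model is rapidly mixing,'' \emph{Ann. Appl. Probab.}, vol. 28, 2018.

\bibitem{FGW} W. Feng, H. Guo, and J. Wang, ``Swendsen--Wang dynamics for the ferromagnetic Ising model with external fields,'' arXiv:2205.01985, 2022.

\bibitem{GS} A. Galanis and D. \v{S}tefankovi\v{c}, ``Low-temperature sampling via equilibrium disagreements,'' arXiv:2611.08416, 2026.

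\bibitem{Gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol. 97, 1975.

\bibitem{Friedman} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, 2008.

\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, ``Correlation inequalities on some partially ordered sets,'' \emph{Comm. Math. Phys.}, vol. 22, 1971.

\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, ``Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models,'' arXiv:2106.04105, 2021.

\bibitem{McDiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.

\end{thebibliography}

\end{document}
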